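# A Sharp Threshold for Deterministic Acceleration of Parallel Farthest-Point Algorithms for Split Convex Minimization with Multiple Output Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Parallel hybrid algorithms for split problems with $M$ output sets compute one candidate per output and keep the one farthest from a reference point. We determine how far they can be accelerated when the operators are subdifferentials, the outputs share a step size, and the $k$ farthest candidates are kept. For fixed $M$, in a Hilbert space of dimension at least $8N$, the best worst-case residual of a deterministic method after $N$ selections has order $1/N$ if $k\ge M/2$. If $k<M/2$, it has order $N^{-1/2}$, up to a factor $(\log N)^{3/4}$. For $k=1$ the lower bound holds for three systems of linear equations, and it applies to a recent algorithm of Arfat. In finite dimensions, random reference points give expected residual $O(1/N)$ with $k=1$, with a constant that depends only on $M$.

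**Keywords:** Parallel shrinking projection algorithm, Acceleration, Lower complexity bound, Multiple output sets.

**2010 Mathematics Subject Classification:** 47H05, 47J25, 68Q17, 90C25.

## 1. Introduction

Many inverse problems ask for a point whose linear images satisfy given constraints. The basic model is the split convex feasibility problem of Censor and Elfving [7], commonly solved by Byrne's CQ algorithm [5]. Moudafi [12] extended the model to monotone inclusions, and Reich, Truong and Mai [15] to several output sets.

We study the following case of the split monotone variational inclusion problem with multiple output sets. Let $\mathbb H,\mathbb H_1,\dots,\mathbb H_M$ be real Hilbert spaces, let $T_j:\mathbb H\to\mathbb H_j$ be linear with $\|T_j\|\le1$, and let $\varphi_j$ be proper, lower semicontinuous and convex on $\mathbb H_j$. The problem is to find

$$x^\dagger\in\Gamma:=\{x\in\mathbb H: 0\in\partial\varphi_j(T_jx),\ j=1,\dots,M\}.\tag{1}$$

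With $J_j=(Id+\partial\varphi_j)^{-1}$, put

$$\rho_j(x)=T_jx-J_jT_jx,\qquad G_j(x)=T_j^*\rho_j(x),\qquad \operatorname{Res}(x)=\max_j\|\rho_j(x)\|.$$

If $\varphi_j$ is the indicator of a set $Q_j$, then $\|\rho_j(x)\|$ is the distance from $T_jx$ to $Q_j$.

Parallel hybrid methods, such as that of Hieu, Muu and Anh [8], form several candidates and continue with the farthest. Recently, Arfat [1] combined this rule with inertia, Tikhonov regularization and shrinking projections, and called the result accelerated. No rate is given there. For problem (1), with unit resolvent parameters, that algorithm computes

$$p_n=x_n+\Psi_n(x_n-x_{n-1}),\quad z_n^j=c_np_n-\zeta_n\delta_nG_j(p_n),\quad j_n=\arg\max_j\|z_n^j-x_n\|,\tag{2}$$

where the scalar $c_n$ accounts for the regularization. Only $z_n^{j_n}$ is used afterwards.

The candidates in (2) are evaluated at $p_n$, but their distances are measured from $x_n$. Thus $j_n$ maximizes

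$$\|G_j(p_n)-w_n\|,\qquad w_n=(c_np_n-x_n)/(\zeta_n\delta_n).\tag{3}$$

We ask what the best method of this kind can achieve. We allow arbitrary evaluation points, reference vectors $w_n$ and memory, and we let the method keep the $k$ farthest candidates. For fixed $M$ and high dimension, a deterministic method can attain the accelerated order $1/N$ exactly when $k\ge M/2$. Otherwise the optimal exponent is $1/2$. The obstruction is an output whose candidate lies so close to the mean of the others that it is never selected.

The closest earlier results concern other selection rules.

- Lu, Freund and Mirrokni [11] accelerate greedy coordinate descent by adding a randomly chosen coordinate. Their purely greedy method needs an extra hypothesis.
- Lin and Zhang [10], following Zhang and Sra [17], obtain accelerated rates for a maximum of smooth convex functions from the active piece alone. That selection is by function value, whereas (3) sees only gradients.
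- Woodworth and Srebro [16] study finite sums in which any component can be requested. For smooth convex components, randomization improves the dependence on their number. Under (3) it improves the exponent of $N$.

We know of no earlier complexity bounds for (3) with a free reference vector.

Section 2 defines the model and collects the lemmas. Section 3 proves the bounds, and Section 4 applies them to the algorithm of [1].

## 2. Preliminaries

We use standard facts from [3]. Let $\mathbb B$ be the closed unit ball of $\mathbb H$. Throughout, a *problem* is an instance of (1) with a solution $x^\dagger\in\mathbb B$. If a solution is instead known to lie within distance $R$ of a given point, translation and scaling multiply all residual bounds by $R$.

Let $1\le k\le M$. For $y,w\in\mathbb H$, a *call* $\mathcal O_k(y,w)$ returns the pairs $(j,G_j(y))$ for the $k$ indices with the largest $\|G_j(y)-w\|$. Ties go to the smaller index. A *method* makes at most $N$ adaptive calls and returns a point $\hat x$. It has no other access to the problem, and only calls are counted. Define

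$$\mathcal E_{M,k}(N)=\inf_{\text{deterministic methods}}\ \sup_{\text{problems}}\ \operatorname{Res}(\hat x).$$

A call to $\mathcal O_k$ also answers the same call to $\mathcal O_1$.

Put

$$f_j(x)=\min_v\{\varphi_j(v)+\tfrac12\|T_jx-v\|^2\}-\min\varphi_j,\qquad h_j(x)=\langle G_j(x),x-x^\dagger\rangle.$$

The function $f_j$ is convex and nonnegative, and it vanishes at $x^\dagger$. Its gradient is $G_j$, which is $1$-Lipschitz.

**Lemma 2.1.** For all $x,y\in\mathbb H$:

1. $\|G_j(y)\|^2\le\|\rho_j(y)\|^2\le\min\{2f_j(y),h_j(y)\}$ and $f_j(y)\le h_j(y)$;
2. $f_j(x)\le\frac12\|x-x^\dagger\|^2$ and $f_j(x)\le2f_j(y)+\|x-y\|^2$.

*Proof.* The minimum defining $f_j(y)$ is attained at $J_jT_jy$, so $f_j(y)\ge\frac12\|\rho_j(y)\|^2$. The map $Id-J_j$ is firmly nonexpansive and vanishes at $T_jx^\dagger$, so $\|\rho_j(y)\|^2\le h_j(y)$. Convexity gives $f_j\le h_j$. Part 2 follows from part 1 and the descent inequality $f_j(x)\le f_j(y)+\langle G_j(y),x-y\rangle+\frac12\|x-y\|^2$. $\square$

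The next lemma adapts the resisting oracle of Nemirovsky and Yudin [13]; see also [6].

**Lemma 2.2.** Consider a problem in $\mathbb R^D$ and a family $\mathcal S$ of coordinate sets with $\emptyset\in\mathcal S$. Suppose that whenever $S\in\mathcal S$, $|S|<N$, and $y,w$ are supported in $S$, the vectors returned by $\mathcal O_k(y,w)$ are supported in a set $S'\in\mathcal S$ with $S\subset S'$ and $|S'|\le|S|+1$.

Let $\dim\mathbb H\ge D+2N+1$. Then for every deterministic method there is a linear isometry $U:\mathbb R^D\to\mathbb H$ with the following property. On the problem with operators $T_jU^*$, the vector $U^*\hat x$ is supported in some $S\in\mathcal S$ with $|S|\le N$.

*Proof.* The new problem has solution $Ux^\dagger$ and gradients $UG_j(U^*y)$. Moreover,

$$\|UG_j(U^*y)-w\|^2=\|G_j(U^*y)-U^*w\|^2+\|w\|^2-\|U^*w\|^2.$$

Hence a call at $(y,w)$ selects the same indices as a call to the original problem at $(U^*y,U^*w)$.

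We choose the columns $U_l$ during the run, starting with $S=\emptyset$. Given a call $(y,w)$, let $\tilde y,\tilde w$ have coordinates $\langle U_l,y\rangle,\langle U_l,w\rangle$ for $l\in S$, and zero elsewhere. The original answer at $(\tilde y,\tilde w)$ determines $S'$. Choose the new column, if there is one, as a unit vector orthogonal to the earlier columns and to all vectors queried so far, including $y$ and $w$. Return the image of the original answer and replace $S$ by $S'$.

At the end, choose the remaining columns in the same way, orthogonal also to $\hat x$. The dimension suffices for this. Then $U^*y=\tilde y$ and $U^*w=\tilde w$ at every call, so all answers were correct. Also, $U^*\hat x$ is supported in the final $S$. $\square$

**Lemma 2.3** (Nesterov's acceleration; [4, Theorem 4.4]). Let $f$ be convex, with a $1$-Lipschitz gradient and a minimizer in $\mathbb B$. After $n$ gradient evaluations, the accelerated gradient method started at $0$ returns $x$ with $f(x)-\min f\le2/(n+1)^2$.

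By Lemma 2.1, the closed convex set

$$C(y)=\{z\in\mathbb B:\langle G_j(y),y-z\rangle\ge\|G_j(y)\|^2,\ j=1,\dots,M\}$$

contains $x^\dagger$. A free reference vector gives access to this set.

**Lemma 2.4.** The projections of $M$ given points onto $C(y)$ can be computed with at most $2M$ calls to $\mathcal O_1$.

*Proof.* Project the point onto the intersection of $\mathbb B$ with the constraints already known, obtaining $z$. Call $\mathcal O_1(y,w)$ with $w=(y-z)/2$. Since

$$\|G_j(y)-w\|^2-\|w\|^2=\|G_j(y)\|^2-\langle G_j(y),y-z\rangle,$$

the call returns a most violated constraint. If this constraint holds at $z$, then $z$ is the required projection. Otherwise it is new, and we repeat. Over all $M$ points, each outcome occurs at most $M$ times. $\square$

## 3. Convergence Analysis

Our upper bounds for $k=1$ use the following algorithm. Its three sequences and its projection onto cuts follow Lan's accelerated level method [9]. It differs in keeping one auxiliary point per output and in using no function values.

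> **Algorithm 1**
>
> **Initialization:** Choose $x_0\in\mathbb B$ and $\alpha\in(0,\frac12]$. Set $z_0^i=x_0$ for $i=1,\dots,M$, and $n=0$. Write $\bar z_n=\frac1M\sum_iz_n^i$.
>
> **Step 1.** Put $y_n=(1-\alpha)x_n+\alpha\bar z_n$. Make calls at $y_n$ and choose weights $\theta_n^i\ge0$, with $\theta_n^i=0$ unless $G_i(y_n)$ was returned.
>
> **Step 2.** Using Lemma 2.4, compute
> $$z_{n+1}^i=P_{C(y_n)}\big(z_n^i-\theta_n^iG_i(y_n)\big),\qquad x_{n+1}=(1-\alpha)x_n+\alpha\bar z_{n+1}.$$
> Increase $n$ by one and return to Step 1.

The calls and weights of Step 1 are specified in the proofs. All iterates lie in $\mathbb B$. Below, $C_0$ denotes an absolute constant.

**Theorem 3.1.** Let $N\ge2$ and $\dim\mathbb H\ge8N$.

(i) If $M\le2k$, then
$$\frac1{4N}\le\mathcal E_{M,k}(N)\le\frac{4M^{3/2}}N.$$

(ii) If $M>2k$, then
$$\frac1{10}\min\Big\{\frac{(M/k)^{1/4}}{\sqrt N},\frac1{N^{1/4}}\Big\}\le\mathcal E_{M,k}(N)\le\min\Big\{\frac{C_0M^{3/2}(\log N)^{3/4}}{\sqrt N},\frac1{N^{1/4}}\Big\}.$$

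The lower bounds hold even when every output is a system of linear equations $T_jx=b_j$. The upper bounds hold in every dimension.

*Proof.* The proof has five steps. In the first two we construct systems with a solution of norm $R$ and then divide the right-hand sides by $R$. This preserves the hypothesis of Lemma 2.2 and divides our residual bounds by $R$.

**Step 1.** *The lower bound in (i).*

This is the classical chain [14]. Put $L=N+1$. For $x\in\mathbb R^L$ let $v_l=x_{l-1}-x_l$ for $1\le l\le L$, with the convention $x_0=1$. Let every output be the system $v/2=0$. Its matrix has norm at most $1$, and its solution $(1,\dots,1)$ has norm $R=\sqrt L$.

Lemma 2.2 applies to the family of initial segments, so the returned point has $x_L=0$. Then $\sum_lv_l=1$ and $\|v/2\|\ge1/(2\sqrt L)$. After scaling, the residual is at least $1/(2L)\ge1/(4N)$.

**Step 2.** *The lower bound in (ii).*

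Put

$$m=\min\{\lfloor(M-1)/(2k)\rfloor,\,2N\},\qquad L=\lceil2N/m\rceil.$$

Then $m\ge\min\{M/(4k),2N\}$ and $2N\le mL\le4N$. We use $m$ chains with coordinates $x_{c,l}$, where $1\le c\le m$ and $1\le l\le L$, and one further coordinate $x_*$. Let $e_{c,l}$ and $e_*$ be the basis vectors. With $x_{c,0}=1$ and $e_{c,0}=0$, put $v_{c,l}=x_{c,l-1}-x_{c,l}$.

As in [16], we separate odd and even links. For $\sigma\in\{0,1\}$, output $(c,\sigma)$ is the system

$$v_{c,l}/\sqrt2=0\qquad(l\equiv\sigma \bmod 2).$$

Its rows are orthogonal and have norm at most $1$, and

$$G_{c,\sigma}=\tfrac12\sum_{l\equiv\sigma}v_{c,l}\,(e_{c,l-1}-e_{c,l}).\tag{4}$$

List each of these outputs $k$ times consecutively. This uses $2mk\le M-1$ indices.

Every remaining index carries the *hidden output*. It consists of all $2m$ systems above, multiplied by $(2m)^{-1/2}$, together with the equation

$$\beta(x_*-a)=0,\qquad\text{where } a=\sqrt{mL},\quad \beta=(32La^2)^{-1/4}.$$

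Its matrix also has norm at most $1$. If $\bar G$ is the mean of the $2m$ vectors (4), its gradient is

$$G_*=\bar G+\beta^2(x_*-a)e_*.$$

The common solution has $x_{c,l}=1$ and $x_*=a$, so $R^2=2mL$.

Let $\mathcal S$ consist of the unions of initial segments of the chains. None of these sets contains the coordinate $*$. Take $S\in\mathcal S$ with $|S|<N$, and $y,w$ supported in $S$. All gradients below are evaluated at $y$.

At most $(N-1)/L<m/2$ chains lie entirely in $S$. Hence $y_{c,L}=0$ for more than $m/2$ chains. For such a chain and odd $l$, coordinate $(c,l)$ of $G_{c,0}-G_{c,1}$ equals $(v_{c,l}+v_{c,l+1})/2$, where $v_{c,L+1}=0$. These coordinates sum to $1/2$, so

$$\|G_{c,0}-G_{c,1}\|^2\ge\frac1{4L}.$$

Consequently,

$$\begin{aligned}\frac1{2m}\sum_{c,\sigma}\|G_{c,\sigma}-w\|^2&=\|\bar G-w\|^2+\frac1{2m}\sum_{c,\sigma}\|G_{c,\sigma}-\bar G\|^2\\&\ge\|\bar G-w\|^2+\frac1{4m}\sum_c\|G_{c,0}-G_{c,1}\|^2\\&>\|\bar G-w\|^2+\frac1{32L}=\|G_*-w\|^2.\end{aligned}$$

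The last equality uses $y_*=w_*=0$. Thus some $G_{c,\sigma}$ is strictly farther from $w$ than $G_*$, and the call returns the $k$ copies of one output $(c,\sigma)$. By (4), its gradient extends the support by at most the next coordinate of chain $c$.

Since $(mL+1)+2N+1\le8N$, Lemma 2.2 applies. The returned point has $x_*=0$, so its residual is at least $\beta a=(m/32)^{1/4}$. After scaling,

$$\operatorname{Res}(\hat x)^4\ge\frac1{128mL^2}\ge\frac m{2048N^2}\ge10^{-4}\min\Big\{\frac M{kN^2},\frac1N\Big\}.\tag{5}$$

**Step 3.** *The upper bound in (i).*

Fix $y$ and write $G_j=G_j(y)$. We show that $1+2(M-k)\le M+1$ calls determine all the $G_j$. The first call gives $k$ of them.

Suppose the set $V$ of known indices is incomplete, so that $|V|\le2k-1$. Choose a unit vector $\nu$ such that $\langle\nu,\cdot\rangle$ takes different values at distinct known vectors. Let $g$ be a known vector at which this functional takes a median value, counting indices with multiplicity. Then $\langle\nu,G_i-g\rangle$ is positive for at most $k-1$ indices $i\in V$, and negative for at most $k-1$.

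Choose $t>0$ such that $\|G_i-g\|^2\le2t|\langle\nu,G_i-g\rangle|$ for all $i\in V$. Then, for either sign and $i\in V$,

$$\pm\langle\nu,G_i-g\rangle\ge0\quad\Longrightarrow\quad\|G_i-(g\pm t\nu)\|\le t.\tag{6}$$

Make the two calls $\mathcal O_k(y,g\pm t\nu)$. If a new index appears, enlarge $V$ and repeat. Otherwise each call returns $k$ known indices, at least one of which satisfies the premise of (6). Every unknown $G_j$ therefore lies in both closed balls of radius $t$ centred at $g\pm t\nu$. These balls meet only at $g$, so all unknown vectors equal $g$. This proves the claim.

Apply Lemma 2.3 to $f=\frac1M\sum_jf_j$ with $n=\lfloor N/(M+1)\rfloor$. If $n=0$, its bound holds at $x=0$ by Lemma 2.1. We obtain

$$\operatorname{Res}(x)\le\sqrt{2Mf(x)}\le\frac{2\sqrt M}{n+1}\le\frac{4M^{3/2}}N.\tag{7}$$

**Step 4.** *Two estimates for Algorithm 1.*

Put $\varepsilon_n=\frac{\alpha^2}M\sum_i\|z_{n+1}^i-z_n^i\|^2$. We claim that every output $i$, selected or not, satisfies

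$$f_i(x_{n+1})\le f_i(x_n)+\varepsilon_n.\tag{8}$$

We also claim that if $\theta_n^i\le\theta$ for $p\le n<q$, then

$$\sum_{n=p}^{q-1}\Big(\theta_n^ih_i(y_n)+\tfrac12\|z_{n+1}^i-z_n^i\|^2\Big)\le2+\frac{2M\theta}\alpha\Big(f_i(x_p)+\sum_{n=p}^{q-1}\varepsilon_n\Big).\tag{9}$$

Write $g=G_i(y_n)$ and $b_n=\langle g,y_n-\bar z_{n+1}\rangle$. All the points $z_{n+1}^1,\dots,z_{n+1}^M$ lie in $C(y_n)$. Hence

$$b_n\ge\|g\|^2,\qquad 0\le\langle g,y_n-z_{n+1}^i\rangle\le Mb_n.$$

Let $\eta=x_{n+1}-y_n=\alpha(\bar z_{n+1}-\bar z_n)$, so that $\|\eta\|^2\le\varepsilon_n$. With $\alpha'=\alpha/(1-\alpha)\in[\alpha,1]$, we have $x_{n+1}-x_n=\alpha'(\bar z_{n+1}-y_n-\eta)$. The descent inequality and convexity, both at $y_n$, give

$$\begin{aligned}f_i(x_{n+1})&\le f_i(x_n)+\langle g,x_{n+1}-x_n\rangle+\tfrac12\|\eta\|^2\\&\le f_i(x_n)-\alpha'b_n+\tfrac{\alpha'}2\|g\|^2+\|\eta\|^2\\&\le f_i(x_n)-\tfrac\alpha2b_n+\varepsilon_n.\end{aligned}\tag{10}$$

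This proves (8). Since $x^\dagger\in C(y_n)$, the projection inequality yields

$$\theta_n^i\langle g,z_{n+1}^i-x^\dagger\rangle+\tfrac12\|z_{n+1}^i-z_n^i\|^2\le\tfrac12\|z_n^i-x^\dagger\|^2-\tfrac12\|z_{n+1}^i-x^\dagger\|^2.$$

Add $\theta_n^i\langle g,y_n-z_{n+1}^i\rangle\le\theta Mb_n$ and sum over $n$. Bounding $\sum b_n$ by (10) and using $\|z_p^i-x^\dagger\|\le2$ gives (9).

**Step 5.** *The upper bounds in (ii).*

For an integer $\Lambda\ge1$, run Algorithm 1 with

$$x_0=0,\qquad\alpha^2=\frac{2^{-\Lambda}}{32\Lambda},\qquad K=\lceil27M/\alpha\rceil.$$

At iteration $n$, call $\mathcal O_1(y_n,0)$ and let $j_n$ be the selected index.

For each output $i$, divide the iterations into consecutive *epochs*, numbered $0,1,\dots$. An epoch of $i$ ends when it contains $K$ iterations with $j_n=i$. If $j_n=i$ and $n$ lies in epoch $l$ of $i$, set $\theta_n^i=2^l\alpha/M$. Set all other weights to zero. Stop as soon as some output completes epoch $\Lambda-1$. This takes at most $M\Lambda K$ iterations.

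We prove by induction on time that

$$f_i(x_p)\le2^{-l}\quad\text{if epoch } l\le\Lambda-1\text{ of } i\text{ begins at iteration } p.\tag{11}$$

For $l=0$ this follows from Lemma 2.1. Suppose (11) holds for all epochs begun by iteration $n$, and put $\Delta=\varepsilon_0+\dots+\varepsilon_n$.

Apply (9) to the part of each epoch up to iteration $n$. Its right side is at most $4+2^\Lambda\sum\varepsilon_s$, with the sum taken over that part. Sum over the at most $\Lambda$ epochs of $i$ and average over $i$. Since $h_i\ge0$, this gives

$$\frac\Delta{2\alpha^2}\le4\Lambda+2^\Lambda\Delta.$$

As $1/(2\alpha^2)=16\Lambda2^\Lambda$, we get $\Delta\le2^{-\Lambda-1}$.

Now suppose that epoch $l$ of $i$ ends at iteration $n$. The right side of (9) for this epoch is at most $9/2$. Hence one of its $K$ iterations $s$ with $j_s=i$ satisfies

$$h_i(y_s)\le\frac{9M}{2^{l+1}\alpha K}\le\frac{2^{-l}}6.\tag{12}$$

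If $l\le\Lambda-2$, then (8), Lemma 2.1 and $\|x_s-y_s\|\le2\alpha$ give

$$f_i(x_{n+1})\le2h_i(y_s)+4\alpha^2+\Delta\le2^{-l}\big(\tfrac13+\tfrac1{32}+\tfrac18\big)\le2^{-l-1}.$$

This completes the induction.

Return the point $\hat x=y_s$ with the least $\|G_{j_s}(y_s)\|$. Since $j_s$ maximizes $\|G_j(y_s)\|$, Lemma 2.1 and (12) with $l=\Lambda-1$ give $\max_j\|G_j(\hat x)\|\le2^{-\Lambda/2}$.

Each iteration uses at most $3M$ calls, so the total is at most $500M^3\Lambda^{3/2}2^{\Lambda/2}$. Take the largest $\Lambda$ for which this is at most $N$; it satisfies $\Lambda\le2\log_2N$. If there is none, return $0$, where $\|G_j(0)\|\le1$. In either case,

$$\max_j\|G_j(\hat x)\|\le C_0M^3(\log N)^{3/2}/N.\tag{13}$$

On $\mathbb B$, Lemma 2.1 gives $\operatorname{Res}^2\le2\max_j\|G_j\|$. Taking $C_0\ge2$, we obtain the first upper bound.

For the second, iterate $y_{n+1}=y_n-G_{j_n}(y_n)$ from $y_0=0$, with $j_n$ selected as before. Lemma 2.1 gives

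$$\|y_{n+1}-x^\dagger\|^2\le\|y_n-x^\dagger\|^2-\|G_{j_n}(y_n)\|^2.$$

So some $n<N$ has $\max_j\|G_j(y_n)\|\le N^{-1/2}$. Since $\|y_n-x^\dagger\|\le1$, it follows that $\operatorname{Res}(y_n)^2\le\max_jh_j(y_n)\le N^{-1/2}$. $\square$

The estimate (13) shows that the loss in Theorem 3.1(ii) is caused by the linear operators.

**Corollary 3.2.** If $T_j=Id$ for all $j$, then for $N\ge2$ a deterministic method with $N$ calls to $\mathcal O_1$ attains $\operatorname{Res}(\hat x)\le C_0M^3(\log N)^{3/2}/N$.

The lower bound in (ii) also depends on determinism.

**Theorem 3.3.** Let $\mathbb H=\mathbb R^d$ and $\kappa=1+\sqrt{2\ln(20M)}$. There is a randomized method with at most $N$ calls to $\mathcal O_1$ such that, on every problem,

$$\mathbb E\operatorname{Res}(\hat x)\le8600\,\kappa M^3/N.$$

*Proof.* **Step 1.** *A random search for outputs that control all the others.*

The idea is related to the barycentric spanners of Awerbuch and Kleinberg [2]. Fix $y\in\mathbb B$ and $\tau>0$, and write $G_j=G_j(y)$. By Lemma 2.1, $\|G_j\|\le2$.

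Start with $V=\emptyset$ and repeat the following $20M$ times. Put

$$A=\tau^2Id+\sum_{i\in V}G_iG_i^\top,$$

draw a centred Gaussian vector $\xi$ with covariance $A^{-1}$, call $\mathcal O_1(y,-2\xi)$, and add the returned index to $V$. This call maximizes $\|G_j\|^2+4\langle\xi,G_j\rangle$.

Say that $V$ is *good* if $\langle G_j,A^{-1}G_j\rangle\le\kappa^2$ for every $j$. Goodness persists as $V$ grows. For $i\in V$ we have $\langle G_i,A^{-1}G_i\rangle\le1$, so the full index set is good.

Suppose that some $j$ violates goodness. Then $\langle\xi,G_j\rangle>\kappa$ with probability greater than $0.15$. The probability that $\langle\xi,G_i\rangle>\kappa-1$ for some $i\in V$ is at most $Me^{-(\kappa-1)^2/2}=0.05$. Thus, with probability at least $0.1$, index $j$ beats all of $V$ and a new index is returned.

If the search were continued, the expected number of calls until $V$ is good would therefore be at most $10M$. By Markov's inequality, the final $V$ is good with probability at least $1/2$. In that event, the Cauchy–Schwarz inequality and $h_i\ge0$ give, for every $j$,

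$$f_j(y)\le h_j(y)\le\kappa\langle y-x^\dagger,A(y-x^\dagger)\rangle^{1/2}\le\kappa\Big(2\tau+\sum_{i\in V}h_i(y)\Big).\tag{14}$$

**Step 2.** *One stage.*

Put $F=\max_jf_j$. Let $\alpha\le\frac12$, and let $x_0\in\mathbb B$ be a random point with $\mathbb EF(x_0)\le2\alpha^2$. Run $K=\lceil96\kappa M^2/\alpha\rceil$ iterations of Algorithm 1. At $y_n$, perform the search with $\tau=\alpha^2/(16\kappa)$ and fresh randomness, obtaining $V_n$. Set $\theta_n^i=\theta:=1/(4M\alpha)$ for $i\in V_n$, and $\theta_n^i=0$ otherwise.

Sum (9) over $i$. Since $2M\theta/\alpha=1/(2\alpha^2)$, the squared increments on the left cancel the terms $\varepsilon_n$ on the right. Hence

$$\mathbb E\sum_{n<K}\sum_{i\in V_n}h_i(y_n)\le4M\alpha\Big(2M+\frac{M\,\mathbb EF(x_0)}{2\alpha^2}\Big)\le12M^2\alpha.$$

The point $y_n$ is determined before its search begins, and (14) then holds with conditional probability at least $1/2$. Therefore

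$$\mathbb EF(y_n)\le2\kappa\Big(2\tau+\mathbb E\sum_{i\in V_n}h_i(y_n)\Big).$$

By convexity, the mean $\bar y\in\mathbb B$ of $y_0,\dots,y_{K-1}$ satisfies

$$\mathbb EF(\bar y)\le4\kappa\tau+\frac{24\kappa M^2\alpha}K\le\frac{\alpha^2}2=2(\alpha/2)^2.$$

**Step 3.** *Restarting.*

Since $F(0)\le\frac12$, we can run stages with $\alpha=2^{-1},\dots,2^{-s}$. The first starts at $0$, and each later one starts at the preceding mean. The last mean $\hat x$ satisfies

$$\mathbb E\operatorname{Res}(\hat x)\le(2\,\mathbb EF(\hat x))^{1/2}\le2^{-s}.$$

Each iteration uses at most $22M$ calls, so the total is at most $4300\kappa M^32^s$. Take the largest $s\ge1$ for which this is at most $N$. If there is none, return $0$, whose residual is at most $1$. $\square$

## 4. Performance Evaluation of the Algorithms

We apply the bounds to the smallest case in which the threshold appears.

**Example 4.1.** Let $\mathbb H=\ell_2$ and $M=3$. Consider the algorithm of [1] with $x_0=x_1=0$ and ties resolved by the smaller index. Take the fixed point mappings to be the identity, and the input operator and all single-valued operators to be zero. The inertial, relaxation, step size and regularization parameters, and the slack in the cuts, may be prescribed or computed deterministically from earlier selected candidates.

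For linear equations the resolvents are projections, so the resolvent parameters play no role. By (3), each iteration is one call to $\mathcal O_1$. Apply the first inequality of (5) with $m=1$ and $L=2N$. For each $N\ge2$, we obtain three linear systems with $\|T_j\|\le1$ and a common solution in $\mathbb B$ such that

$$\operatorname{Res}(x_{N+1})\ge(512N^2)^{-1/4}>\frac1{5\sqrt N},$$

provided the iterate $x_{N+1}$ is defined.

If two candidates are kept, Step 3 of the proof of Theorem 3.1 recovers all three gradients in three calls. By (7), at most $6\sqrt3/\epsilon$ calls then give residual at most $\epsilon$. Table 1 evaluates these two proved bounds.

**Table 1.** Worst-case number of calls for $M=3$.

| Residual $\epsilon$ | Necessary for every deterministic method, $k=1$ | Sufficient, $k=2$ |
|---|---|---|
| $10^{-4}$ | $4.4\times10^{6}$ | $1.04\times10^{5}$ |
| $10^{-6}$ | $4.4\times10^{10}$ | $1.04\times10^{7}$ |
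| $10^{-8}$ | $4.4\times10^{14}$ | $1.04\times10^{9}$ |

## 5. Conclusions

For problem (1), with a fixed number of outputs and in high dimension, a deterministic farthest-point method can attain residual order $1/N$ exactly when it keeps at least half of its candidates. Below this threshold the optimal exponent is $1/2$, whatever inertia, regularization or memory is used. Random reference points recover the order $1/N$ in expectation in every finite dimension.

We have not determined whether the logarithm in Theorem 3.1(ii) is necessary. Nor have we found the exact dependence on $M$, except in case (ii) with $M\ge kN$, where the bounds differ by at most a factor of $10$. Rules that rescale the outputs separately before selecting lie outside our model.
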